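# A Short Proof of the Convergence Error Bound for the Diffusion Non-Additive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity emulators combine runs of differing accuracy to predict a solution that is too costly to compute. The Diffusion Non-Additive (DNA) model of Heo, Boutelet, Wang and Sung does so by composing Gaussian process predictors. Its main guarantee is a pointwise error bound, derived by estimating the error on the graph of each fidelity level and propagating it through the hierarchy. We replace that analysis by one observation: under a nested design, the error of the whole composition is a smooth function that vanishes on the highest-fidelity design. This article (i) shows by an example that the bound is false as printed; (ii) proves it, with one term corrected and the same rate, by a short self-contained argument for both the squared exponential and the Matérn kernels; and (iii) proves the accompanying cost bound $\mathcal O(\epsilon^{-d/\eta-\gamma})$ for the squared exponential kernel, using equal sample sizes. For the Matérn kernels, the cost bound is obtained only conditionally.

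*Keywords*: Surrogate Model, Gaussian Process, Nested Design, Sampling Inequality, Cost Complexity

## 1 Introduction

Numerical simulators usually have a tuning parameter that trades accuracy for running time. In a finite element code it is the mesh size, and the quantity of interest is the limit of the output as the mesh size tends to zero. That limit has to be inferred from runs on a few affordable meshes.

Statistical models for such data go back to the auto-regressive model of Kennedy and O'Hagan (2000). Tuo et al. (2014) brought the tuning parameter into the model, and Perdikaris et al. (2017) and Heo and Sung (2025) allowed nonlinear links between levels. On the theoretical side, Sung et al. (2024) gave error and cost bounds for an additive interpolator, following the multilevel Monte Carlo analysis of Giles (2008). Osborne and Teckentrup (2023) studied convergence rates for deep Gaussian processes (GPs).

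The DNA model of Heo et al. (2025), hereafter HBWS, has both a tuning parameter and nonlinear links. Their main result, Theorem 2, bounds the prediction error, and their Theorem 3 turns it into a cost bound. Their proof is the only one we know of. It quotes a kernel interpolation estimate on the graph of each level, compares fill distances on the graph and in the input space, derives a rate per level, and unrolls an error recursion. Two steps are not justified. The quoted estimate concerns one interpolant on a full-dimensional domain, whereas the graphs have empty interior and the predictor is fitted to all levels jointly. The estimate is also applied, in the last step, at a point off the graph.

Our argument stays in the input space and needs none of those four stages. It has three ingredients: (i) the composed predictor interpolates on the highest-fidelity design; (ii) its derivatives are bounded uniformly over designs; and (iii) a smooth function with closely spaced zeros is small. Property (i) was noted for a related emulator by Heo and Sung (2025, Proposition 3.2). Principle (iii) underlies sampling inequalities (Narcowich et al., 2005; Rieger and Zwicknagl, 2010), which Fuselier and Wright (2012) applied to kernels restricted to manifolds. We prove the version we need, using the Markov inequality argument of Jetter et al. (1999) and Calvi and Levenberg (2008).

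Section 2 recalls the model. Section 3 presents the counterexample, the error bound and the cost bound, with theorems numbered as in HBWS. Section 4 closes with a discussion. Proofs are in the Supplementary Materials, where Section S1 contains the entire proof of the error bound.

## 2 DNA Model for Multi-Fidelity Data

### 2.1 Problem Setup

Let $\Omega\subset\mathbb R^d$ be compact, and let $f(t,\mathbf x)$ be the simulator output at tuning parameter $t$ and input $\mathbf x\in\Omega$. Fix $t_1>\dots>t_L>0$ with $L\ge2$, and write $f_l=f(t_l,\cdot)$. Level $l$ is observed on a set $\mathcal X_l$ of $n_l$ points, and the designs are nested:
$$\mathcal X_L\subseteq\dots\subseteq\mathcal X_1\subseteq\Omega .$$
An unknown function $W$ links the levels. With $g_l=W(t_l,\cdot,\cdot)$,
$$f_l(\mathbf x)=g_l(\mathbf x,f_{l-1}(\mathbf x)),\qquad l=2,\dots,L. \tag{1}$$

### 2.2 Kernel and Predictor

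The GP prior on $W$ has constant mean $\alpha$. With $\mathbf z=(\mathbf x,y)$ and $\psi=1+(t-t')^2/\theta_t$, its kernel is $K=GK^\circ$, where
$$G(t,t')=\psi^{-\delta},\qquad K^\circ\big((t,\mathbf z),(t',\mathbf z')\big)=\psi^{-\beta(d+1)/2}\,k\big(\psi^{-\beta/2}(\mathbf z-\mathbf z')\big),$$
$\delta>0$ and $0\le\beta\le1$. Here $k$ is a product of univariate correlation functions, either squared exponential or Matérn with smoothness $\nu\in\{3/2,5/2\}$. The approximation order $\eta$ is any positive number in the first case, and $\eta=\nu$ in the second. The prior on $f_1$ has mean $\alpha_1$ and a kernel $K_1$ of the same type as $k$. All hyperparameters are fixed.

The kernel $K^\circ$ is positive semidefinite. For the squared exponential this is due to Gneiting (2002), and the Matérn case follows because each Matérn factor is a scale mixture of squared exponentials. The kernel $G=\Gamma(\delta)^{-1}\int_0^\infty a^{\delta-1}e^{-a\psi}\,da$ is also such a mixture, so it is strictly positive definite.

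Let $\mu_1$ be the posterior mean of $f_1$. Let $\mu(t,\mathbf x,y)$ be the posterior mean of $W$ given the pooled data of levels $2,\dots,L$. Thus $\mu-\alpha$ is the kernel interpolant of the values $f_l(\mathbf x)-\alpha$ at the points $(t_l,\mathbf x,f_{l-1}(\mathbf x))$, $\mathbf x\in\mathcal X_l$. With $\mu_l=\mu(t_l,\cdot,\cdot)$ for $l\ge2$, the predictors are
$$\hat f_1=\mu_1,\qquad \hat f_l(\mathbf x)=\mu_l(\mathbf x,\hat f_{l-1}(\mathbf x)),\qquad \hat f(t,\mathbf x)=\mu(t,\mathbf x,\hat f_L(\mathbf x)). \tag{2}$$

## 3 Convergence Error Bound and Cost Complexity

### 3.1 Convergence Error Bound

Write $\mathcal N_k(D)$ for the reproducing kernel Hilbert space (RKHS) of $k$ on $D$, and $M_l$ for the graph of $f_l$ over $\Omega$. Constants denoted $C$ or $c$ never depend on the designs.

**Assumption 1** (RKHS regularity). $f_1-\alpha_1\in\mathcal N_{K_1}(\Omega)$, and $g_l-\alpha\in\mathcal N_k(M_{l-1})$ for $2\le l\le L$. We denote the norms by $\|g_1\|,\dots,\|g_L\|$.

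**Assumption 2** (Lipschitz simulator). $f(t,\mathbf x)$ is $B_t$-Lipschitz in $t\in[0,t_1]$, and $f_l$ is $B_l$-Lipschitz on $\Omega$.

**Assumption 3** (Lipschitz posterior means). The quantities $\Lambda_l=\sup_{\Omega\times\mathbb R}|\partial_y\mu_l|$, $2\le l\le L$, and $\Lambda_{L+1}=\sup_{[0,t_L]\times\Omega\times\mathbb R}(|\partial_y\mu|+|\partial_t\mu|)$ are finite.

**Assumption 4** (Quasi-uniformity). $\Omega$ satisfies an interior cone condition, and each point of $\Omega$ is within $c_\Omega n_l^{-1/d}$ of $\mathcal X_l$.

*Remark 1.* These are the assumptions of HBWS, with the standing hypotheses of the interpolation theory they cite (Wendland, 2004) written out. Those hypotheses are the cone condition and the RKHS membership of the functions actually interpolated, namely the centered ones, including that of level one. We do not need their RKHS assumption on $W$ at the target precision.

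With $B_0=0$, put
$$S=\sum_{l=1}^L\Big(\prod_{s=l}^L\Lambda_{s+1}\Big)\Big(\sqrt{1+B_{l-1}^2}\,c_\Omega\Big)^{\eta}\,n_l^{-\eta/d}\,\|g_l\| .$$
Theorem 2 of HBWS asserts that, on $[0,t_L]\times\Omega$,
$$|f(t,\mathbf x)-\hat f(t,\mathbf x)|\le B_t(t_L-t)+\Lambda_{L+1}(t_L-t)+CS. \tag{3}$$
This statement needs a correction.

**Proposition 1.** *There is a two-level example with the squared exponential kernel, satisfying all assumptions of HBWS, with the following property. For any $\eta>0$ and any $C$, inequality (3) fails at $\mathbf x=0$ for every $t\in[0,t_L]$ once the designs are large enough.*

The reason is that level $L$ trains $\mu$ at $y=f_{L-1}(\mathbf x)$, while $\hat f(t,\mathbf x)$ evaluates it near $y=f_L(\mathbf x)$. More sampling does not close this gap, so the gap has to enter the bound.

The corrected bound rests on two lemmas. The first controls the pooled interpolant. Let $\kappa>0$ be the smallest eigenvalue of $\mathbf G=(G(t_l,t_j))_{l,j=2}^L$, a matrix that HBWS use in their Remark 1 to discuss conditioning.

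**Lemma 1.** *Under Assumption 1, $\ \|\mu_l-\alpha\|^2_{\mathcal N_k(\mathbb R^{d+1})}\le\kappa^{-1}\sum_{j=2}^L\|g_j\|^2$ for $2\le l\le L$.*

**Lemma 2.** *Under the cone condition there is $A\ge1$, depending only on $\Omega$, with the following property. Let $u:\mathbb R^d\to\mathbb R$ be continuous and have a zero within distance $h>0$ of every point of $\Omega$. Let $m\ge1$ be an integer with $s:=Am^2h\le1$. Suppose that on each ball of radius $s$ centered in $\Omega$, some polynomial of degree at most $m$ is within $R$ of $u$. Then $\sup_\Omega|u|\le5R$.*

Applying Lemma 2 directly to $f_l-\hat f_l$ gives the main result.

**Theorem 2.** *Under Assumptions 1–4 there is a constant $C$ such that, for all $(t,\mathbf x)\in[0,t_L]\times\Omega$,*
$$|f(t,\mathbf x)-\hat f(t,\mathbf x)|\le B_t(t_L-t)+\Lambda_{L+1}\max\{t_L-t,\ |f_L(\mathbf x)-f_{L-1}(\mathbf x)|\}+C(1+\Lambda_{L+1})\,n_L^{-\eta/d}. \tag{4}$$

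The constant depends only on $\Omega$, $c_\Omega$, $\eta$, the priors, the levels $t_1,\dots,t_L$ and the norms $\|g_l\|$. The sampling error in (4) has the order of the last summand of $S$ alone, so the weighted form of HBWS follows.

**Corollary 1.** *Exclude the degenerate case $f_L\equiv\alpha$. For all sufficiently large $n_L$, the last term of (4) may be replaced by $CS$. Then (3) holds as printed wherever $|f_L(\mathbf x)-f_{L-1}(\mathbf x)|\le t_L-t$, and it holds everywhere after adding $\Lambda_{L+1}B_t(t_{L-1}-t_L)$.*

### 3.2 Sample Allocation and Cost Complexity

For geometric tuning parameters the correction is $\mathcal O(t_L)$, the same order as the original extrapolation term at $t=0$. The cost bound of HBWS therefore survives, and no optimization of the sample sizes is needed to reach it.

**Theorem 3.** *Let the kernels be squared exponential, let $\eta>0$, let $\Omega$ be compact and convex, and let $t_l=t_0T^{-l}$ with $T>1$. Let $C_l$ be the cost of one run at level $l$. Suppose that Assumptions 1–3 hold with*

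1. *$\Lambda_2,\dots,\Lambda_{L+1}\le c_\Lambda$, $\ B_t\le c_B$ and $\|g_l\|\le c_g$;*
2. *$C_l\le c_1t_l^{-\gamma}$,*

*where $c_\Lambda,c_B,c_g,c_1,\gamma>0$ are independent of $l$, $L$ and the designs. Then for each $0<\epsilon<e^{-1}$ there are $L$ and $n$ such that any common $n$-point design $\mathcal X_1=\dots=\mathcal X_L$ with fill distance at most $c_\Omega n^{-1/d}$ gives*
$$\sup_{\mathbf x\in\Omega}|f(0,\mathbf x)-\hat f(0,\mathbf x)|\le\epsilon,\qquad C_{\rm total}=n\sum_{l=1}^LC_l\le c_2\,\epsilon^{-d/\eta-\gamma},$$
*with $c_2$ independent of $\epsilon$.*

Since $L$ grows as $\epsilon\to0$, the proof must track how the constants depend on $L$. The calculation in HBWS treats the interpolation constant as independent of $L$. It also drops the products of the $\Lambda_l$, which is justified when $c_\Lambda\le1$. Theorem 3 needs neither restriction. For the Matérn kernels we do not prove the cost bound unconditionally; Remark S1 states what we obtain.

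## 4 Conclusion and Discussion

Nestedness makes the composed DNA predictor an interpolant on the input space, and its convergence then follows from smoothness alone. This gives the rate claimed by HBWS without graph geometry or an error recursion, and it identifies the term missing from their extrapolation error. Two questions remain. One is whether Theorem 3 holds for the Matérn kernels, whose finite smoothness does not absorb the growth of $\kappa^{-1}$ with $L$ in our argument. The other is the effect of estimating the hyperparameters.

---

# Supplementary Materials

## S1 Proof of the Error Bound

We use the following textbook facts about an RKHS. The kernel interpolant of a data vector $\mathbf v$ has squared norm $\mathbf v^T\mathbf K^{-1}\mathbf v$, where $\mathbf K$ is the kernel matrix, and no other interpolant has smaller norm. Restriction to a subset does not increase the norm, and each function in the RKHS of a subset has an extension of equal norm. For a stationary kernel with spectral measure $\varrho$, the RKHS on the whole space consists of the functions
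$$u(\mathbf z)=\int e^{i\omega\cdot\mathbf z}a(\omega)\,d\varrho(\omega),\qquad \|u\|=\|a\|_{L^2(\varrho)}. \tag{S1}$$

We extend $f_1-\alpha_1$ from $\Omega$, and $g_l-\alpha$ from $M_{l-1}$, with equal norms. Then (1) defines every $f_l$ on all of $\mathbb R^d$.

### S1.1 Proof of Lemma 1

Let $\ell(i)$ be the level of the $i$th pooled training point. The matrix with entries $(\mathbf G-\kappa\mathbf I)_{\ell(i)\ell(j)}$ is positive semidefinite. By the Schur product theorem, so is its entrywise product with the kernel matrix of $K^\circ$. Since $K^\circ$ reduces to $k$ when $t=t'$, this says that
$$\mathbf K\succeq\kappa\,\mathrm{diag}(\mathbf K_2,\dots,\mathbf K_L),$$
where $\mathbf K$ is the pooled kernel matrix and $\mathbf K_j$ is the kernel matrix of $k$ at level $j$. Let $\mathbf v_j$ be the centered data of level $j$, and let $\mathbf v$ be their concatenation. Then
$$\|\mu-\alpha\|_{\mathcal N_K}^2=\mathbf v^T\mathbf K^{-1}\mathbf v\le\kappa^{-1}\sum_{j=2}^L\mathbf v_j^T\mathbf K_j^{-1}\mathbf v_j\le\kappa^{-1}\sum_{j=2}^L\|g_j\|^2 .$$
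Restricting to $t=t_l$ gives the claim. ∎

### S1.2 Proof of Lemma 2

By the cone condition, each $\mathbf x\in\Omega$ lies in a congruent copy $P\subset\Omega$ of one fixed nondegenerate parallelepiped of diameter at most $1$. Put $Q=\mathbf x+s(P-\mathbf x)$, which lies in $\Omega$ and in the ball of radius $s$ about $\mathbf x$.

Markov's inequality states that $\max_{[-1,1]}|p'|\le m^2\max_{[-1,1]}|p|$ when $\deg p\le m$. Applied parallel to the edges of $Q$, it gives
$$\sup_Q|\mathbf w\cdot\nabla p|\le a\,m^2s^{-1}|\mathbf w|\,\sup_Q|p|\qquad(\deg p\le m),$$
where $a\ge1$ depends only on the shape of $P$. Set $A=3a$, so that the factor on the right is at most $1/3$ when $|\mathbf w|\le h$.

Let $U=\sup_\Omega|u|$. Take a zero $\mathbf x+\mathbf w$ of $u$ with $|\mathbf w|\le h$, and let $p$ be the approximating polynomial at $\mathbf x$. Since $\sup_Q|p|\le U+R$,
$$|u(\mathbf x)|\le2R+|p(\mathbf x+\mathbf w)-p(\mathbf x)|\le2R+\sum_{j\ge1}\frac{|(\mathbf w\cdot\nabla)^jp(\mathbf x)|}{j!}\le2R+(e^{1/3}-1)(U+R).$$
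As $e^{1/3}-1<1/2$, taking the supremum over $\mathbf x$ yields $U\le5R$. ∎

### S1.3 Proof of Theorem 2

Increasing $\eta$ strengthens the claim, so for either kernel we may assume that $\eta>1$ is not an integer. Let $m=\lfloor\eta\rfloor$. Let $C^\eta$ be the Hölder space of functions with bounded derivatives of orders $0,\dots,m$ whose $m$th derivatives are $(\eta-m)$-Hölder.

*The errors vanish on $\mathcal X_L$.* Let $\mathbf x\in\mathcal X_L$. By nestedness, $\mathbf x$ is a design point at every level. Hence $\hat f_1(\mathbf x)=f_1(\mathbf x)$ and, inductively, $\hat f_l(\mathbf x)=\mu_l(\mathbf x,f_{l-1}(\mathbf x))=f_l(\mathbf x)$.

*The errors are uniformly smooth.* The spectral measures of $k$ and $K_1$ satisfy $\varrho(|\omega|>r)\le Cr^{-2\eta}$, since their marginal densities are Gaussian or proportional to $(c+\omega_j^2)^{-\nu-1/2}$. By (S1) and the Cauchy–Schwarz inequality, an RKHS function $u$ has derivatives of order at most $m$ bounded by $C\|u\|$. Likewise, each derivative $Du$ of order $m$ satisfies
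$$|Du(\mathbf z+\mathbf w)-Du(\mathbf z)|^2\le\|u\|^2\int|\omega|^{2m}\min\{4,|\omega|^2|\mathbf w|^2\}\,d\varrho\le C\|u\|^2|\mathbf w|^{2(\eta-m)},$$
as one sees by splitting the integral at $|\omega|=1/|\mathbf w|$. By Lemma 1 and $\|\mu_1-\alpha_1\|\le\|g_1\|$, the functions $f_1$, $g_l$ and $\mu_l$ are therefore bounded in $C^\eta$ uniformly over designs. Since $\eta>1$, the chain rule gives the same for the compositions $f_l$ and $\hat f_l$.

*Hence the errors are small.* Apply Lemma 2 to $f_l-\hat f_l$ with $h=c_\Omega n_L^{-1/d}$. Taylor's theorem allows $R=Cs^\eta$, so
$$E:=\max_{1\le l\le L}\ \sup_\Omega|f_l-\hat f_l|\le Cn_L^{-\eta/d}.$$
If $s>1$, then $n_L$ is bounded, and this inequality follows from $E\le C$ instead.

Finally, (2) gives $\hat f(t,\mathbf x)-\hat f_L(\mathbf x)=\mu(t,\mathbf x,\hat f_L(\mathbf x))-\mu(t_L,\mathbf x,\hat f_{L-1}(\mathbf x))$. By the mean value theorem, its absolute value is at most $\Lambda_{L+1}\max\{t_L-t,|\hat f_L(\mathbf x)-\hat f_{L-1}(\mathbf x)|\}$. Also $|f(t,\mathbf x)-\hat f_L(\mathbf x)|\le B_t(t_L-t)+E$. Therefore
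$$|f(t,\mathbf x)-\hat f(t,\mathbf x)|\le B_t(t_L-t)+\Lambda_{L+1}\max\{t_L-t,|f_L(\mathbf x)-f_{L-1}(\mathbf x)|\}+(1+2\Lambda_{L+1})E, \tag{S2}$$
which proves (4). ∎

## S2 Comparison with the Printed Bound

Let $\phi(x)=\sin(x)/x$. We use one more consequence of (S1). If a univariate kernel has spectral density bounded below on $[-b,b]$, then each $u\in L^2(\mathbb R)$ with Fourier transform supported in $[-b,b]$ lies in its RKHS, and
$$\|u\|\le C_b\|u\|_{L^2}. \tag{S3}$$
This applies, for every $b$, to the squared exponential kernel and to the mixture $G$.

### S2.1 Proof of Proposition 1

Take $\Omega=[0,1]$, $L=2$, $t_1=t_2+1$, $\alpha_1=\alpha=\beta=0$, $\delta=1$ and unit lengthscales. Let $f_1=0$ and
$$W(t,x,y)=G(t,t_2)\Big[\phi(x)\phi(y)+\phi(x)^2\,\frac{1-\phi(y)}{y}\Big].$$
The functions $\phi$, $\phi^2$ and $(1-\phi(y))/y$ are square integrable and entire of exponential type. By the Paley–Wiener theorem their Fourier transforms have compact support. Since $K$ is a tensor product when $\beta=0$, (S3) gives $W\in\mathcal N_K(\mathbb R^3)$. So all RKHS assumptions of HBWS hold.

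Substitution shows that $W(t,x,0)=W(t,x,\phi(x))=G(t,t_2)\phi(x)$. Thus $f_2=\phi$, and for $t\le t_2$ the model gives $f(t,x)=W(t,x,f_2(x))=G(t,t_2)\phi(x)$. On $[t_2,t_1]$ put $f(t,x)=(t_1-t)\phi(x)$. Then Assumption 2 holds with $B_t=1$.

At both levels, use the uniform $n$-point grid containing $0$ and $1$. All training points of $\mu$ have $t=t_2$ and $y=0$. Hence
$$\mu(t,x,y)=G(t,t_2)\,e^{-y^2}\phi_n(x),$$
where $\phi_n$ is the kernel interpolant of $\phi$. We have $|\phi_n|\le N$, where $N$ is the RKHS norm of $\phi$, an absolute constant. It follows that $\Lambda_2\le N$ and $\Lambda_3\le2N$. The right side of (3) is then at most $(1+2N)t_2+\mathcal O(n^{-\eta})$.

On the other hand, $\hat f_2(0)=\phi_n(0)=1$. For every $t\in[0,t_2]$ we therefore have
$$|f(t,0)-\hat f(t,0)|=(1-e^{-1})\,G(t,t_2)\ge\frac{1-e^{-1}}{1+t_2^2}.$$
Fix $t_2$ so small that this exceeds $(1+2N)t_2$, and let $n\to\infty$. ∎

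### S2.2 Proof of Corollary 1

We have $S\ge\Lambda_{L+1}c_\Omega^\eta\|g_L\|n_L^{-\eta/d}$ and $\|g_L\|>0$. It therefore suffices to show that $\Lambda_{L+1}$ is bounded away from zero for large $n_L$.

Suppose instead that $n_L\to\infty$ and $\Lambda_{L+1}\to0$ along a sequence of designs. By Lemma 1, a subsequence of $\mu_L-\alpha$ converges weakly in the RKHS, and hence pointwise, to some $u$. For $\mathbf x\in\Omega$ the function $u(\mathbf x,\cdot)$ is constant. It vanishes at infinity by (S1) and the Riemann–Lebesgue lemma, so it is zero.

The functions $f_L-\mu_L(\cdot,f_{L-1})$ are uniformly Lipschitz and vanish on $\mathcal X_L$, so they tend to zero on $\Omega$. Hence $f_L-\alpha=u(\cdot,f_{L-1})=0$ on $\Omega$, a contradiction. The last assertion of the corollary follows from $|f_L-f_{L-1}|\le B_t(t_{L-1}-t_L)$. ∎

## S3 Proof of the Cost Bound

In this section the hypotheses of Theorem 3 hold, and constants are also independent of $l$ and $L$. A compact convex set with nonempty interior satisfies the cone condition. If the interior is empty, we apply Lemmas 2 and S2 within the affine hull of $\Omega$.

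### S3.1 Dependence on the Number of Levels

**Lemma S1.** $\kappa^{-1}\le e^{CL^2}$.

*Proof.* Put $\tau=1/(Lt_1)$ and, for $2\le l\le L$,
$$\chi_l(t)=\phi(t-t_l)\prod_{2\le j\le L,\ j\ne l}\frac{\sin(\tau(t-t_j))}{\sin(\tau(t_l-t_j))}.$$
This function equals $1$ at $t_l$ and $0$ at the other $t_j$. Its Fourier transform is supported in $[-b,b]$ with $b=1+1/t_1$. Each denominator has absolute value at least $\tau(T-1)t_L/2\ge e^{-CL}$. By the minimal norm property and (S3), $(\mathbf G^{-1})_{ll}\le\|\chi_l\|_{\mathcal N_G}^2\le e^{CL^2}$. Now use $\kappa^{-1}\le\operatorname{tr}\mathbf G^{-1}$. ∎

For the squared exponential kernel, (S1) and the Cauchy–Schwarz inequality show that each RKHS function is entire, with
$$|u(\mathbf z)|\le\|u\|\exp\big(C|\operatorname{Im}\mathbf z|^2\big). \tag{S4}$$
In particular, every $f_l$ is entire.

**Lemma S2.** *For each $q\in(0,1)$ there are $c,H>0$ such that, for all $l$, we have $|f_l|\le H$ at all points of $\mathbb C^d$ within distance $cq^{2l}$ of $\Omega$.*

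*Proof.* Parametrize each parallelepiped $P$ of Section S1.2 by $\pi_P(\zeta)=\mathbf a+\sum_j\mathbf b_j\cos\zeta_j$, $\zeta\in\mathbb R^d$. For $0\le r\le1$, let $D_r$ be the set of all points $\pi_P(\zeta)$ with $\zeta\in\mathbb C^d$ and $\max_j|\operatorname{Im}\zeta_j|\le r$. Then $D_0=\Omega$, and $D_r$ lies within distance $Cr$ of $\Omega$. The cosine maps the strip of half-width $r$ onto the filled ellipse $|w-1|+|w+1|\le2\cosh r$. Hence $D_r$ contains all points within distance $cr^2$ of $\Omega$.

Write $[u]_r=\sup_{D_r}|u|$. For entire $u$, apply Hadamard's three-lines theorem to $w\mapsto u(\pi_P(\xi+w\sigma))$ on $0\le\operatorname{Im}w\le1$, where $\xi,\sigma$ are real and $|\sigma_j|\le r$. Evaluating at $w=iq$ gives
$$[u]_{qr}\le[u]_0^{1-q}\,[u]_r^{q}.$$

Let $H=\max\{|\alpha_1|,|\alpha|\}+c_g+2$, so that $[f_l]_0\le H-2$ for all $l$. Suppose that $[f_{l-1}]_r\le H$. Then (1) and (S4) give $[f_l-f_{l-1}]_r\le H'$, with $H'$ independent of $l$ and $r$. Assumption 2 gives $[f_l-f_{l-1}]_0\le c_Bt_{l-1}$. Therefore
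$$[f_l]_{qr}\le[f_{l-1}]_r+(H')^q(c_Bt_{l-1})^{1-q}.$$
Choose $l_0$ so that the last terms sum to at most $1$ over $l>l_0$. By continuity, choose $r_0\in(0,1]$ with $[f_l]_{r_0}\le H-1$ for $l\le l_0$. Induction now gives $[f_l]_{r_0q^l}\le H$ for every $l$. ∎

### S3.2 Proof of Theorem 3

It suffices to treat $\epsilon\le\epsilon_0$ for a fixed $\epsilon_0>0$, since the choice made for $\epsilon_0$ serves larger tolerances after enlarging $c_2$. By (S2),
$$|f(0,\mathbf x)-\hat f(0,\mathbf x)|\le c_3t_L+(1+2c_\Lambda)E,\qquad c_3=c_B+c_\Lambda\max\{1,c_B(T-1)\}.$$
Take the least $L$ with $c_3t_L\le\epsilon/2$, and let $n=\lceil\epsilon^{-d/\eta}\rceil$. Then $t_L\asymp\epsilon$, and
$$C_{\rm total}\le\frac{c_1\,n\,t_L^{-\gamma}}{1-T^{-\gamma}}=\mathcal O(\epsilon^{-d/\eta-\gamma}).$$

It remains to show that $E=o(\epsilon)$. The residuals $u_1=f_1-\mu_1$ and $u_l=f_l-\mu_l(\cdot,f_{l-1})$ are entire and vanish on the design. Take $q=T^{-1/(4\eta)}$. By Lemmas 1, S1 and S2 and inequality (S4), the residuals are bounded by $e^{CL^2}$ at all complex points within $\rho=cT^{-L/(2\eta)}$ of $\Omega$.

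Apply Lemma 2 with $m=L^3$ and $h=c_\Omega n^{-1/d}=\mathcal O(T^{-L/\eta})$. For large $L$ we have $s=AL^6h\le\min\{1,\rho/2\}$. Cauchy's estimate on complex lines then bounds the degree-$m$ Taylor remainder on balls of radius $s$ by $R=e^{CL^2}2^{-m}$. Hence $\sup_\Omega|u_l|\le5e^{CL^2}2^{-L^3}$.

As in HBWS, the mean value theorem gives
$$|f_l-\hat f_l|\le|u_l|+c_\Lambda|f_{l-1}-\hat f_{l-1}|\quad\text{on }\Omega. \tag{S5}$$
Consequently $E\le5L(1+c_\Lambda)^Le^{CL^2}2^{-L^3}=o(T^{-L})=o(\epsilon)$. ∎

*Remark S1.* For the Matérn kernels, assume in addition that $\sup_\Omega|u_l|\le Cn_l^{-\eta/d}$ with $C$ independent of $l$ and $L$, as the calculation in HBWS does. Assume also that $c_\Lambda<T^{\gamma\eta/d}$, which includes the case $c_\Lambda\le1$. Choose $b$ with $\max\{1,c_\Lambda^{d/\eta}\}<b<T^\gamma$, keep the same $L$, and take $n_l=\lceil c_4\,\epsilon^{-d/\eta}b^{L-l}\rceil$. The error obtained from (S5) and the cost are then both bounded by convergent geometric series. They give $E=\mathcal O(c_4^{-\eta/d}\epsilon)$ and $C_{\rm total}=\mathcal O(\epsilon^{-d/\eta-\gamma})$. A large fixed $c_4$ thus yields the cost bound under these two extra hypotheses.
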